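# The Best Order Attainable with Scalar Parameters in a Sixth-Order Family of Methods for Generic Complex Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Newton–Traub-like family of methods for systems of $d$ equations contains two scalar parameters and has order at least six for all their fixed values. We determine how much can be gained by choosing the parameters at each step from values already computed. We consider holomorphic systems with generic first and second derivatives at a simple solution, the integral divided difference, and complex parameters with $|\alpha_k|\le K$ and $|\beta_k|\le K|\alpha_k|$. The best R-order that can be guaranteed on a neighborhood of such a system is $6+6^{-3d/2+O(d^{5/6})}$ as $d\to\infty$. In every dimension, an explicit rule exceeds order six without additional evaluations, from sufficiently close starting points in generic directions. The matching upper bound holds in large dimension for every rule with such parameters, even one with unlimited memory that is told the solution.

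**Keywords:** parametric family of methods; methods with memory; self-accelerating parameter; R-order; optimality

## 1. Introduction

Let $T\subseteq\mathbb C^d$ be open and let $F:T\to\mathbb C^d$ be holomorphic. We are concerned with approximating a simple solution $\xi$ of

$$F(x)=0. \tag{1}$$

Chicharro, Cordero, Garrido and Torregrosa [1] introduced, with constant parameters, the family

$$\begin{aligned} y_k&=x_k-F'(x_k)^{-1}F(x_k),\\ w_k&=y_k+\alpha_kF(y_k)+\beta_kF(y_k)^2,\\ z_k&=y_k-[w_k,y_k;F]^{-1}F(y_k),\\ x_{k+1}&=z_k-[w_k,y_k;F]^{-1}F(z_k). \end{aligned} \tag{2}$$

The square is taken componentwise. Regmi, C. I. Argyros, I. K. Argyros and George [2] established ball convergence of (2) from conditions on the first derivative. As in their examples, we take $[w,y;F]=\int_0^1F'(y+\sigma(w-y))\,d\sigma$.

The order six found in [1] does not depend on the parameters, which raises the question of what they can achieve. For one equation, Traub [3] showed that a parameter of this kind raises the order when it is recomputed from earlier values. For systems, the accelerations known to us replace it by a matrix [4,5]. For example, $\alpha_k=-F'(x_k)^{-1}$ gives (2) order at least seven, by (4) below. Zhao, Lai and Lim [6] keep a scalar parameter in several variables, but their superquadratic order is proved for one variable.

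The difficulty is that the leading error term has $d$ components, and one scalar cannot usually cancel them all. We show that scalars nevertheless raise the order in every dimension, and we find the exact exponential rate of the best gain.

The *data* of step $k$ are $F(x_k)$, $F'(x_k)$, $F(y_k)$, $[w_k,y_k;F]$ and $F(z_k)$. A *rule* chooses $\alpha_k,\beta_k\in\mathbb C$ as Borel functions of $x_0$ and all data up to $F(y_k)$. The parameters are *$K$-admissible* if $|\alpha_k|\le K$ and $|\beta_k|\le K|\alpha_k|$. The *R-order* is at least $\rho$ if $\|x_k-\xi\|\le\exp(-c\rho^k)$ for some $c>0$ and all large $k$. *Generic* means outside a proper algebraic subset.

Fix $F_0$, bounded and holomorphic on a ball centered at its simple zero $\xi$. Let $\mathcal F(\eta)$ consist of the holomorphic maps on this ball with

$$F(\xi)=0,\qquad F'(\xi)=F_0'(\xi),\qquad \sup\|F-F_0\|\le\eta.$$

Call $\rho$ *attainable* if there are a rule, constants $K,\eta>0$ and starting points $x_0\ne\xi$ arbitrarily close to $\xi$ for which every $F\in\mathcal F(\eta)$ yields $K$-admissible parameters and R-order at least $\rho$. Let $\rho(F_0)$ be the supremum of the attainable orders.

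Our main result is that, for generic $(F_0'(\xi),F_0''(\xi))$ and $N=d+\lceil d/2\rceil$,

$$(6^N+1)^{1/N}\ \le\ \rho(F_0)\ \le\ 6+6^{-3d/2+2d^{5/6}}. \tag{3}$$

The left inequality holds for all $d$, and the right one for all sufficiently large $d$. Hence

$$\rho(F_0)-6=6^{-3d/2+O(d^{5/6})}.$$

The exponent is the sum of two delays. It takes about $d/2$ steps to learn $F''(\xi)$, and then $d$ steps to cancel $d$ components. The upper bound says that neither delay can be shortened appreciably and that they cannot be overlapped. Only evaluations are counted here. The rule behind the lower bound solves an auxiliary polynomial system, and we do not propose it as a practical method.

Our upper bound uses perturbations that leave past evaluations unchanged. This idea is classical for scalar equations [7], and recent uses include [8,9]. It does not suffice by itself, since we must also rule out every use of the parameters by a rule that has already learned the perturbation. For this we combine Gaussian conditioning [10] with a quantitative transversality lemma in the manner of Yomdin [11] and Donaldson [12].

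Section 2 proves the two inequalities in (3). Section 3 contains examples and Section 4 the conclusions.

## 2. Convergence Analysis of Method (2)

### 2.1. The error equation and the conditions

Norms of vectors are Euclidean. Translate so that $\xi=0$, and put

$$J=F'(0),\qquad B=\tfrac12J^{-1}F''(0).$$

Write $B(p)$ for the matrix of $B(p,\cdot)$. Then $J^{-1}[a,b;F]=I+B(a+b)+O(\|a\|^2+\|b\|^2)$. With $A=[w,y;F]$, a step $x\mapsto x_+$ of (2) satisfies

$$y=F'(x)^{-1}(F'(x)-[0,x;F])x,\quad z=A^{-1}(A-[0,y;F])y,\quad x_+=A^{-1}(A-[0,z;F])z.$$

For bounded parameters it follows that

$$\|y\|=O(\|x\|^2),\quad \|w\|=O(\|y\|),\quad \|z\|=O(\|w\|\|y\|),\quad \|x_+\|=O(\|y\|\|z\|). \tag{4}$$

Define

$$Y=B(u,u),\quad W=(I+\alpha J)Y,\quad Z=B(W,Y),\quad \Psi_\alpha(u)=B(Y+W,Z). \tag{5}$$

For $x=\varepsilon u$ with $u$ bounded, the same identities give

$$(y/\varepsilon^2,\ w/\varepsilon^2,\ z/\varepsilon^4,\ x_+/\varepsilon^6)=(Y,W,Z,\Psi_\alpha(u))+O(\varepsilon). \tag{6}$$

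These estimates are uniform on each $\mathcal F(\eta)$. By Cauchy's inequalities, (6) may be differentiated with respect to $u$ and $F$.

For $\boldsymbol\alpha\in\mathbb C^d$ put $\Psi_{\boldsymbol\alpha}=\Psi_{\alpha_d}\circ\dots\circ\Psi_{\alpha_1}$. Let $m=\lceil d/2\rceil$, $u^{(0)}=u$ and $u^{(l+1)}=\Psi_1(u^{(l)})$. We use the following conditions (A) on $(J,B,u)$.

($a_1$) The first $d$ vectors of the list $u^{(0)},\ (2I+J)B(u^{(0)},u^{(0)}),\ u^{(1)},\ (2I+J)B(u^{(1)},u^{(1)}),\dots$ are linearly independent.

($a_2$) The map $\boldsymbol\alpha\mapsto\Psi_{\boldsymbol\alpha}(u^{(m)})$ has an isolated zero in $\mathbb C^d$.

**Lemma 1.** *Conditions (A) are open and hold for generic $(J,B,u)$.*

**Proof.** An isolated zero of a holomorphic map from $\mathbb C^d$ to itself has positive degree, so it persists under small perturbations. The nearby zeros form a compact analytic set and are therefore isolated. Thus both conditions are open. They are also constructible, by Chevalley's theorems on fiber dimension and images. It suffices to give one example.

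Take $J=\operatorname{diag}(3,3^2,\dots,3^d)$ and let $B$ be the componentwise product. Then

$$\Psi_\alpha(u)_i=(1+3^i\alpha)(2+3^i\alpha)u_i^6.$$

The $i$th coordinates of the vectors in ($a_1$) are nonzero multiples of $u_i,u_i^2,u_i^6,u_i^{12},\dots$. Their determinant is thus a nonzero polynomial in $u$.

Suppose also that no $u_i$ is zero. At $\boldsymbol\alpha=(-3^{-1},\dots,-3^{-d})$, the only vanishing factor of the $i$th coordinate of $\Psi_{\boldsymbol\alpha}(u^{(m)})$ is $1+3^i\alpha_i$. This zero is isolated. □

### 2.2. A rule of order greater than six

Set $\beta_k=0$ and fix $v=(x_0-y_0)/\|x_0-y_0\|$ at the first step. The rule works in cycles of $N=m+d$ steps. We number the steps of a cycle from $0$.

1. Take $\alpha_0=\dots=\alpha_{m-1}=1$.
2. Let $(p_i,D_i)$ be the first $d$ of the pairs $(x_l,F'(x_l))$, $(\frac12(y_l+w_l),[w_l,y_l;F])$, in the order computed. Put $\tilde J=F'(x_m)$ and define a bilinear map $\tilde B$ by $2\tilde J\tilde B(p_i-x_m,\cdot)=D_i-\tilde J$.
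3. Put $\tilde u=(x_m-y_m)/\|x_m-y_m\|$ and $\tilde\varepsilon=\|x_0-y_0\|$. Form $\tilde\Psi$ from $\tilde J$ and $\tilde B$ by (5). Take for $(\alpha_m,\dots,\alpha_{N-1})$ a solution of least norm of

$$\tilde\Psi_{\boldsymbol\alpha}(\tilde u)=\tilde\varepsilon\log(1/\tilde\varepsilon)\,v. \tag{7}$$

Ties are broken lexicographically. The nonzero right side of (7) returns the error to a direction from which the cycle can be repeated.

**Theorem 1.** *Let $U$ be a compact set of unit vectors satisfying (A) for $F_0$. There are $K,\eta,\delta>0$ such that, for all $F\in\mathcal F(\eta)$ and $x_0=\varepsilon u$ with $u\in U$ and $0<\varepsilon<\delta$, the rule is well defined, $|\alpha_k|\le K$, and the R-order is at least $(6^N+1)^{1/N}$.*

**Proof.** Choose a compact neighborhood $U'$ of $U$ in the unit sphere, and $\eta>0$, so that (A) holds on $U'$ for all $F\in\mathcal F(\eta)$. Consider a cycle starting at $\varepsilon u$ with $u\in U'$ and $\varepsilon$ small.

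By (6) and (A), the normalized vectors $p_i-x_m$ form a uniformly well conditioned basis. Moreover,

$$D_i-\tilde J=2JB(p_i-x_m)+O(\|p_i\|^2).$$

Hence $\tilde J,\tilde B,\tilde u$ differ from $J,B,x_m/\|x_m\|$ by $O(\varepsilon)$. Also $\tilde\varepsilon=\varepsilon+O(\varepsilon^2)$.

By ($a_2$), homogeneity, persistence of isolated zeros and compactness, (7) has a solution of norm at most a constant $K$. Applying (6) to the last $d$ steps gives

$$x_N=\|x_m\|^{6^d}\big(\tilde\varepsilon\log(1/\tilde\varepsilon)\,v+O(\varepsilon)\big).$$

Thus $\|x_N\|=O(\varepsilon^{6^N+1}\log(1/\varepsilon))$, and the direction of $x_N$ is $v+O(1/\log(1/\varepsilon))$. For small $\delta$ this direction lies in $U'$, so the argument repeats.

With $t_k=\log(1/\|x_k\|)$, we obtain at the start of every cycle

$$t_{k+N}\ge(6^N+1)t_k-\log t_k-O(1).$$

The $t_k$ grow geometrically, so the relative losses are summable. Therefore $t_{iN}\ge c(6^N+1)^i$, and monotonicity of $t_k$ completes the proof. □

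**Remark 1.** Persistence of zeros also applies to the exact map $\boldsymbol\alpha\mapsto x_N/\|x_m\|^{6^d}$. Hence some bounded parameters give $x_N=\xi$ exactly. This is a nonlinear counterpart of the classical finite termination of Richardson's iteration. In particular, no upper bound on the order can follow from the error equation alone.

### 2.3. The upper bound and four auxiliary lemmas

Let $\mathcal H$ be the Hilbert space of maps $\sum_{|\nu|\ge2}c_\nu x^\nu$ with squared norm $\sum\nu!\|c_\nu\|^2$. Let

$$F=F_0+\sum_{|\nu|\ge2}g_\nu x^\nu/\sqrt{\nu!},$$

where the $g_\nu$ are independent standard complex Gaussian vectors. The event $\Omega=\{F\in\mathcal F(\eta)\}$ has positive probability for every $\eta>0$.

**Theorem 2.** *Let $d$ be sufficiently large, let $(F_0'(0),F_0''(0))$ be generic, and let $K\ge1$. For every sufficiently small $\eta>0$ there is $\delta>0$ with the following property. For every rule with $K$-admissible parameters and every $x_0$ with $0<\|x_0\|<\delta$, almost surely on $\Omega$, no iterate is zero and*

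$$\|x_{k+1}\|\ge\|x_k\|^{6+\vartheta}\quad\text{for all large }k,\qquad \vartheta=6^{-3d/2+2d^{5/6}}.$$

The rule may depend on $F_0$, and so on $\xi$ and $J$. Lemma 1 and Theorems 1 and 2 give (3).

We first fix notation. Put

$$\varepsilon_k=\|x_k\|,\quad t_k=\log(1/\varepsilon_k),\quad u_k=x_k/\varepsilon_k,\quad \gamma_k=\varepsilon_{k+1}/\varepsilon_k^6,$$

and introduce the bounded $d\times4$ matrices

$$V_k=(\hat y_k,\ J\hat y_k,\ \hat z_k,\ \hat x_k)=(y_k/\varepsilon_k^2,\ Jy_k/\varepsilon_k^2,\ z_k/\varepsilon_k^4,\ x_{k+1}/\varepsilon_k^6).$$

When these are differentiated, the factors $\varepsilon_k$ are held fixed. We take $\delta$ so small that $\varepsilon_{k+1}\le\varepsilon_k^5$ on $\mathcal F(2\eta)$ for $|\alpha|,|\beta|\le2K^2$.

Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. Constants $c,C>0$ and implied constants may depend on $d,F_0,K$, but not on $k$. The exceptions are exponents written $O(d)$ or $d^{O(1)}$, whose implied constants are absolute. Set

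$$b=\lceil(\log d)^2\rceil,\quad R=8\lceil d^{1/5}\rceil,\quad L=2R,\quad s=\lceil8L^{3/2}d^{1/2}\rceil,\quad r=\lceil d^{5/6}\rceil.$$

As $d\to\infty$,

$$b=o(R),\qquad R+s=o(r),\qquad bd=o(Rr). \tag{8}$$

A positive quantity is *$k$-large* if it is at least $\varepsilon_k^{d^{O(1)}}$. Since $5^b$ exceeds every fixed power of $d$, the number $\varepsilon_{k+b}$ is negligible compared with every $k$-large quantity that occurs below.

The first lemma says that $\kappa$ parameters can rarely cancel a map that moves in more than $\kappa$ directions.

**Lemma 2.** *Let $f(h,\theta)$ be a vector-valued holomorphic map with $\|f\|\le1$ on the polydisc of radius $2$, where $\theta\in\mathbb C^\kappa$. Let $0<\omega<1/2$ and $\Lambda\ge1$. Consider the $h$ in the closed unit polydisc for which some $\theta$ in the closed unit polydisc satisfies*

$$\sigma_{\kappa+1}(D_hf)\ge\Lambda(\|f\|+\omega).$$

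*They form a set of measure at most $C(\log(1/\omega))^C/\Lambda$, where $C$ depends only on the dimensions.*

**Proof.** At the cost of a constant factor in $\Lambda$, replace $f$ by a Taylor polynomial of degree $D=O(\log(1/\omega))$. The set $E$ in question is then semialgebraic. For $h\in E$ let $\theta(h)$ be the lexicographically least witness, and put $g(h)=f(h,\theta(h))$.

At almost every $h\in E$, the map $\theta$ is differentiable and $\ker D\theta$ has real codimension at most $2\kappa$. This kernel meets the span of the first $\kappa+1$ right singular vectors of $D_hf$ nontrivially. Hence some real component $g_i$ and some real partial derivative satisfy

$$|\partial g_i|\ge c\Lambda(|g_i|+\omega).$$

For a fixed number of variables, quantifier elimination produces descriptions of complexity polynomial in the degree [13]. So on each coordinate line $g_i$ has at most $CD^C$ intervals of continuity and monotonicity. On each interval the integral of $|\partial g_i|/(|g_i|+\omega)$ is $O(\log(1/\omega))$. Fubini's theorem gives the bound. □

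**Lemma 3.** *Suppose that, for each $k$, the data before step $k$ determine measurably:*

- *a subspace $\mathcal V\subset\mathcal H$ of maps whose data in those steps vanish;*
- *a polydisc $\Delta\subset\mathbb C^\kappa$;*
- *a holomorphic map $f(F,\theta)$, bounded by $e^{t_k^2}$ for $F\in\mathcal F(2\eta)$ and $\theta\in2\Delta$.*

*Suppose that all dimensions are bounded independently of $k$. Then almost surely on $\Omega$, for all large $k$ and all $\theta\in\Delta$,*

$$\sigma_{\kappa+1}(D_{\mathcal V}f)\le e^{\sqrt{t_k}}\big(\|f\|+e^{-t_k^2}\big). \tag{9}$$

*For every $k$, almost surely on $\Omega$, $f=0$ implies $\sigma_{\kappa+1}(D_{\mathcal V}f)=0$.*

**Proof.** The data are linear functionals of $F$, each chosen from the preceding values. Conditioning on them successively leaves a Gaussian law whose Cameron–Martin space is their common kernel in $\mathcal H$ [10]. Thus,, given the data, the component of $F-F_0$ in $\mathcal V$ is standard Gaussian and independent of the rest.

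Fix the rest. Cover the part of $\mathcal V$ corresponding to $\Omega$ by a grid of polydiscs of a fixed small radius, whose doubles correspond to maps in $\mathcal F(2\eta)$. Apply Lemma 2, rescaled, on each of them. The suprema of the Gaussian density on these polydiscs have a bounded sum.

So (9) fails with conditional probability at most $Ct_k^Ce^{-\sqrt{t_k}}$. Since $t_k\ge5^kt_0$, the Borel–Cantelli lemma applies. For the last assertion, take $\Lambda=\omega^{-1/2}$ in Lemma 2 and let $\omega\to0$. □

The *nodes* of step $l$ form three *groups*: $\{x_l\}$, $\{y_l,w_l\}$ and $\{z_l\}$. Each datum belongs to one group. The next lemma switches a quadratic perturbation on at a chosen step.

**Lemma 4.** *Consider a run on $\Omega$ with $x_k\ne0$.*

*(a) The data before step $k$ determine a subspace $\mathcal V_k\subset\mathcal H$ of bounded dimension, with zero data in those steps, that has the following property. For $k'\le k+2d$, each homogeneous quadratic map $q$ has a lift $gq\in\mathcal V_k$, where $g$ is a scalar polynomial with $g(0)=1$, that has the same data as $q$ in steps $k,\dots,k'$. The polynomial $g$ depends only on the nodes up to step $k'$. For large $k$, $\|gq\|_{\mathcal H}\le\varepsilon_k^{-O(d)}\|q\|$.*

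*(b) For each group before step $k$ there is a scalar polynomial $\chi=O(\|x\|^3)$ that has the data of the constant $1$ on that group and zero data on the other groups before step $k$. Its norm is $e^{O(t_k)}$ for large $k$.*

**Proof.** Let $N_1,N_2$ be disjoint unions of groups, with the origin added to one of them. Let $\ell$ be a unit linear form with $\ell(N_1)\cap\ell(N_2)=\emptyset$. Define

$$\pi(t)=\prod_{p\in N_2}(t-\ell p)^4,\qquad e(t)=1-\prod_{p\in N_1}\Big(1-\frac{\pi(t)}{\pi(\ell p)}\Big)^4,\qquad g=(t^2e/2)''\circ\ell.$$

Suppose a polynomial $\psi$ vanishes to order four at the images of the nodes of a group, and $\deg q\le2$. Then $(\psi''\circ\ell)q$ has zero data on that group. This is clear for values and derivatives. For the divided difference it follows by integrating by parts along the segment, unless $\ell$ is constant there, in which case the integrand vanishes.

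Apply this to $\psi=t^2e/2$ on $N_2$ and to $\psi=t^2(e-1)/2$ on $N_1$. It shows that $gq$ has zero data on $N_2$ and the data of $q$ on $N_1$.

For (a), let $N_2$ consist of the nodes before step $k$. Let $N_1$ consist of $0$ and the nodes of steps $k,\dots,k'$. If $k=0$, then $g=1$. Otherwise, averaging over unit forms gives an $\ell$, depending only on $N_2$, with $|\ell p|\ge c\|p\|/k$ on $N_2$.

By (4), the points of $N_1$ are smaller than those of $N_2$ by a factor $O(\varepsilon_{k-1})$, so their images are separated. Nodes of step $l$ have norm at least $\varepsilon_{l+1}$, and $\sum_{l\le k}t_l\le2t_k$. Hence, for large $k$, $|\pi(\ell p)|$ is at least an absolute power of $\varepsilon_k$ on $N_1$. This gives the norm bound, since $|N_1|=O(d)$ and $\deg g=O(k)$.

Let $\mathcal V_k$ be spanned by the maps $((t^2\pi^i)''\circ\ell)q$, with $q$ homogeneous quadratic and $1\le i\le32d+20$.

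For (b), let $N_1$ be the given group, and let $N_2$ contain $0$ and the other nodes before step $k$. Choose $\ell$ with $|\ell(p-p')|\ge c\|p-p'\|/k$ for $p\in N_1$ and $p'\in N_2$. Take $\chi=g$. The groups are separated by (4), and the same estimate applies. □

Next we linearize (5). If $u$ moves by $X$ and $B$ by $H$, then $Y,Z,\Psi_\alpha(u)$ move by

$$\begin{aligned} P&=2B(u)X+h_1,\\ Q&=\big(B(Y+W)+\alpha B(Y)J\big)P+h_2,\\ X^+&=B(Z)(2I+\alpha J)P+B(Y+W)Q+h_3, \end{aligned} \tag{10}$$

where $(h_1,h_2,h_3)=(H(u,u),H(W,Y),H(Y+W,Z))$.

By (6), recursion (10) describes the variation of $\hat y_l,\hat z_l,\hat x_l$, with errors $O(\varepsilon_l)$ in its coefficients. The input of the next step is $X^+/\gamma_l$. In a run starting at step $k$, this division is removed by multiplying all variations at step $l$ by the bounded factor $\Gamma_l=\gamma_k\cdots\gamma_{l-1}$.

**Lemma 5.** *Let $(J,B)$ be generic. Take arbitrary unit vectors $u_1,\dots,u_L$ and bounded scalars $\alpha_l,\mu_{l,i}$ with $\mu_{1,1}=1$. Apply (10) to matrices, with $X_1=0$, $h_i=\mu_{l,i}I$ and $X_{l+1}=X_l^+$. If $a_l\in\mathbb C^4$ and $\max\|a_l\|=1$, then*

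$$M=\sum_l\big((a_{l1}I+a_{l2}J)P_l+a_{l3}Q_l+a_{l4}X_{l+1}\big)$$

*satisfies $\sigma_{d-s}(M)\ge c>0$. The constant depends on the bounds for the scalars and is locally uniform in $B$.*

**Proof.** Generically, $J$ has distinct eigenvalues and $B(u,u)\ne0$ for $u\ne0$. Then $Y_l\ne0$, and $Y_l+W_l=0$ implies $Z_l\ne0$ and $\alpha_l\ne0$.

Regard $u_l,Y_l,Z_l$ as free vectors subject only to these restrictions, with $W_l=(I+\alpha_lJ)Y_l$. Together with the scalars, they range over a set of dimension at most $4Ld$. Fix a point of that set and view $M$ as a polynomial in $B$.

We claim that its leading homogeneous part is a product of at most $3L$ factors

$$B(p)+B(p')J,\qquad (p,p')\ne0, \tag{11}$$

and one nonzero factor $aI+a'J$. Assign degrees along the recursion, starting with $P_1=I$. They increase strictly along $P_1,Q_1,X_2,P_2,\dots$, except that $Q_l$ and $X_{l+1}$ have equal degrees when $Y_l+W_l=0$. In that case the leading part of $a_{l3}Q_l+a_{l4}X_{l+1}$ is that of $P_l$ multiplied by

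$$B(2a_{l4}Z_l)+\alpha_lB(a_{l3}Y_l+a_{l4}Z_l)J.$$

This has the form (11) whenever $(a_{l3},a_{l4})\ne0$. The claim follows by considering the last nonzero $a_l$.

Denote symmetric products of vectors by a dot. The map $v\mapsto p\cdot v+p'\cdot Jv$ has a kernel of dimension at most one. Indeed, if $p,p'$ are independent, unique factorization forces $v\in\mathbb Cp'$. Otherwise the kernel is zero or an eigenspace of $J$.

Requiring (11) to vanish on a given $i$-dimensional space therefore imposes at least $d(i-1)$ linear conditions on $B$. Such spaces depend on $i(d-i)$ parameters. So corank at least $i$ has codimension at least $i^2-d$.

If the leading part of $M$ has corank greater than $s$, some factor (11) has corank at least $s/(3L)$. This has codimension greater than $4Ld$. The cone at infinity of $\{B:\operatorname{corank}M>s\}$ lies in that locus, so this variety also has codimension greater than $4Ld$.

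The union of these varieties over all free vectors and scalars is thus contained in a proper algebraic set. Outside it, $\sigma_{d-s}(M)>0$ always. Compactness of the original parameter set gives the uniform bound. □

From now on $(J,B)$ is generic for $F_0$, and $\eta$ is so small that Lemma 5 is uniform on $\mathcal F(\eta)$.

### 2.4. Proof of Theorem 2

All assertions below are understood to hold almost surely on $\Omega$ for all large $j$. We prove by induction on $n$:

$(H_n)$ For all symmetric $4\times4$ matrices $c_l$,

$$\Big\|\sum_{l=j-n}^jV_lc_lV_l^{\mathsf T}\Big\|\ge\varepsilon_{j-n}\max_l\|c_l\|.$$

We identify symmetric tensors with symmetric matrices. Taking the single term $\hat x_l\cdot\hat x_l$ shows that $(H_n)$ implies

$$\gamma_l^2\ge\varepsilon_{j-n}\qquad(j-n\le l\le j). \tag{12}$$

**Lemma 6.** *Almost surely on $\Omega$ no iterate is zero, $t_{k+1}=O(t_k)$ for large $k$, and $(H_{L-1-b})$ holds.*

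**Proof.** Run (2) from $x_k\ne0$ with free parameters, and consider

$$f=\sum_{l=k}^{k+L-1}V_la_l.$$

Count $\alpha_l,\beta_l$ and the coefficients of $y_l,Jy_l,z_l,x_{l+1}$ as parameters. There are at most $6L<d-s$ of them.

Let $q$ be a quadratic form of norm one with $q(u_k)=1$. Perturb $F$ by the lifts of $q(x)Jv$, $v\in\mathbb C^d$. Multiply the variations by $\Gamma_l$ and apply Lemma 5 with coefficients $a_l/\Gamma_l$. The derivative of $f$ in $v$ then has $d-s$ singular values at least $c\max\|a_l\|$.

Apply this first to the one-step expression $f=x_{k+1}$. The last assertion of Lemma 3 gives $x_{k+1}\ne0$ almost surely, for every $k$. Then (9) and Lemma 4 give $\varepsilon_{k+1}\ge\varepsilon_k^{O(d)}$ for large $k$.

All normalizing factors in a bounded number of steps are therefore $e^{O(t_k)}$, and the additive term in (9) is negligible. Here and below, such factors and other coefficients are allowed to range over discs of radius $\exp(t_k^{3/2})$ in Lemma 3.

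For general $f$, (9) now shows that the least singular value of $(V_k,\dots,V_{k+L-1})$ is $k$-large. Its square exceeds $\varepsilon_{k+b}$. Take $k=j-L+1$. □

Assume now that $(H_n)$ holds, where

$$L-1-b\le n\le\tfrac32(d-r)-3b. \tag{13}$$

Set

$$j'=j-5b,\qquad k_i=j'-n+ib\quad(0\le i\le4),\qquad \tau=\max(j-n+b,\ j-d+r).$$

Then

$$2(\tau-k_2)\le d-r,\qquad j-\tau\le d-r,\qquad \tau\le j'-R. \tag{14}$$

Write $t=t_{k_1}$. By Lemma 6, all $t_l$ with $k_0\le l\le j+1$ are comparable to $t$.

For $\tau'\in\{k_2,\tau\}$ put $r'=d-2(\tau'-k_2)\ge r$. Choose an $r'\times d$ matrix $\Phi$ of rank $r'$ with

$$\Phi x_l=\Phi(y_l+w_l)=0\qquad(k_2\le l<\tau').$$

After dividing by a largest minor, $\Phi$ contains an identity submatrix and has entries of modulus at most one. For $\tau'=k_2$ take $\Phi=I$.

The next lemma excludes relations with many terms, because they impose more conditions than there are parameters.

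**Lemma 7.** *Let $c_l$, $k_2\le l\le j$, be symmetric matrices of norm at most $\exp(t^{5/4})$. If $\|c_l\|\ge1$ for $R$ indices in $[\tau',j']$, then*

$$\Big\|\Phi\Big(\sum_lV_lc_lV_l^{\mathsf T}\Big)\Phi^{\mathsf T}\Big\|\quad\text{is }k_1\text{-large}.$$

**Proof.** *Step 1: the vectors can be moved independently.* Freeze the parameters and perturb $F$ by the lift of $JH(x,x)$ in $\mathcal V_{k_1}$.

Apply $(H_n)$ at $j'$, where its window is $[k_0,j']$. It shows that the values of $H$ on

$$u_l\cdot u_l,\qquad \hat y_l\cdot(I+\alpha_lJ)\hat y_l,\qquad \hat z_l\cdot(2I+\alpha_lJ)\hat y_l\qquad(k_1\le l\le j') \tag{15}$$

can be prescribed arbitrarily, with a loss $C/\varepsilon_{k_0}$ in norm.

Recursion (10) is triangular, and $\gamma_l^2\ge\varepsilon_{k_0}$ in this window. Its errors $O(\varepsilon_{k_1})$ are negligible. So arbitrary variations of all $\hat y_l,\hat z_l,\hat x_l$ with $k_1\le l\le j'$ can be produced exactly. The loss in the norm of $\mathcal H$ is at most $\varepsilon_{k_1}^{-d^{O(1)}}$.

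With the same loss, we can prescribe the variations for $\tau'\le l\le j'$ while all earlier nodes, including the $w_l$, stay fixed. Substitution in (2) shows that a step is unchanged if $H$ vanishes on the four tensors

$$x\cdot(x-2y),\qquad y\cdot y,\qquad (w+y)\cdot(z-x_+)-z\cdot z,$$
$$y\cdot(w-y)-z\cdot z-(w+y)\cdot x_+.$$

Admissibility gives $w-y=\alpha(Jy+O(\|y\|^2))$. Divide the four tensors by $\varepsilon^2$, $\varepsilon^4$, $\varepsilon^6$ and $|\alpha|\varepsilon^4+\varepsilon^8$. With $\hat p=(2I+\alpha J)\hat y$, they become, up to $O(\varepsilon)$,

$$u\cdot u,\qquad \hat y\cdot\hat y,\qquad \hat p\cdot\hat z,\qquad \frac{\alpha\,\hat y\cdot J\hat y-\varepsilon^4(\hat z\cdot\hat z+\hat p\cdot\hat x)}{|\alpha|+\varepsilon^4}.$$

Each contains a product of two columns of one $V_l$ that occurs in none of the others and has a coefficient of modulus at least $c$. Hence $(H_n)$ still applies when these four tensors replace (15) for $l<\tau'$. Prescribe the value zero on them.

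*Step 2: counting parameters.* Let $p$ be a polynomial map, from a fixed finite list, in $V_{k_2},\dots,V_{j'}$, $\Phi$ and $\kappa$ further variables of modulus at most $\exp(t^{5/4})$. We claim:

(∗) If the derivative of $p$ in $(\hat y_l,\hat z_l,\hat x_l)_{\tau'\le l\le j'}$ has at least $\kappa+8d$ singular values at least $c$, then $\|p\|$ is $k_1$-large.

Put $\Theta=\exp(t^{3/2})$ and

$$G=\big(\Phi\hat x_{l-1},\ \Phi(y_l+w_l)/\varepsilon_l^2\big)_{k_2\le l<\tau'}.$$

Apply Lemma 3 at step $k_1$ to $f=(\Theta G,p)$. Its parameters are the $\kappa$ variables, the $r'(d-r')$ free entries of $\Phi$, and at most $6d$ numbers $\alpha_l,\beta_l,1/\varepsilon_l$. On the actual run $G=0$, so $\|f\|=\|p\|$.

Every nonzero $aI+a'J$ has corank at most one. By Step 1, $DG$ therefore has at least $r'(d-r')-d$ singular values that are $k_1$-large. Also by Step 1, the restriction of $Dp$ to $\ker DG$ has $\kappa+8d$ such singular values.

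Since $\|Dp\|\le\exp(O(t^{5/4}))$, the weight $\Theta$ makes the off-diagonal block harmless. Thus $Df$ has at least $r'(d-r')+\kappa+7d$ singular values that are $k_1$-large. This exceeds the number of parameters, and (9) proves (∗).

*Step 3: two applications of (∗).* Let $S$ be the given set of $R$ indices, and form the $r'\times4R$ matrix $U=(\Phi V_l)_{l\in S}$.

Suppose that $R/2$ singular values of $U$ are at most $\omega$. In the span of the corresponding right singular vectors, choose unit vectors $e_1,\dots,e_{R/8}$ successively as follows. The vector $e_i$ vanishes on the blocks $l_1,\dots,l_{i-1}$, and $l_i$ is its largest block.

The derivative of $p=(Ue_i)_i$ in the vectors of steps $l_1,l_2,\dots$ is block triangular and bounded. Each diagonal block has $r'-1$ singular values at least $c$. This gives $R(r'-1)/8$ singular values at least $c$, while $\kappa\le R^2$. By (8) and (∗), $\omega$ is $k_1$-large. Thus all but at most $R/2$ singular values of $U$ are $k_1$-large.

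Now take $p=\Phi(\sum V_lc_lV_l^{\mathsf T})\Phi^{\mathsf T}$. Regard the $c_l$, and the $V_l$ with $l>j'$, as further variables. Then $\kappa\le20d+20bd$.

Let $D=\operatorname{diag}(c_l)_{l\in S}$. Let $\Pi$ have $r'-4R$ orthonormal rows and satisfy $\Pi U=0$. For variations of the steps in $S$,

$$\Pi\dot p=(\Pi\dot UD)U^{\mathsf T}.$$

The map from these variations to $\Pi\dot UD$ has at least $R(r'-4R-1)$ singular values at least $c$. To see this, use the largest column of each $c_l$. Right multiplication by $U^{\mathsf T}$ has at most $(r'-4R)R/2$ singular values that are not $k_1$-large. So the derivative of $p$ has at least $Rr/3$ singular values above some $k_1$-large number $\sigma$.

Apply (∗) to $p/\sigma$, with $1/\sigma$ as one more variable. By (8), the lemma follows. □

The next lemma excludes relations with few terms. The rule could arrange one only by predicting a long stretch of the run, and that would produce a relation with many terms.

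**Lemma 8.** *If $S\subset[j-n-1,j]$ has at most $2R$ elements, then the least singular value of $(V_l)_{l\in S}$ is at least $c\,\varepsilon_{k_3}^{2R+1}$.*

**Proof.** We first prove the following claim. Suppose that

$$f=\sum_{l=j-2d}^jV_la_l$$

has at most $2R$ nonzero terms, with $\|a_j\|=1$ and $\|a_l\|\le\varepsilon_{k_3}^{-d}$. Then $\|f\|$ is $k_2$-large. We may assume that $\|f\|\le1$.

*Step 1: perturbations not seen before step $\tau$.* Take $\Phi$ for $\tau'=\tau$, and consider the forms $q(x)=(\Phi x)^{\mathsf T}A\Phi x$ with $A$ symmetric. For $k_2\le l<\tau$,

$$q(x_l)=0,\qquad q'(x_l)=0,\qquad [w_l,y_l;q]=q'((w_l+y_l)/2)=0.$$

Lift $q$ at step $k_2$ by Lemma 4(a), with $k'=\tau-1$. Remove the remaining data $q(y_l)$ and $q(z_l)$ by Lemma 4(b). The resulting polynomial $\phi_q$ has quadratic part $q$ and zero data before step $\tau$. Moreover,

$$\|\phi_q\|\le\varepsilon_{k_2}^{-O(d)}\|A\|+e^{O(t)}\max_{k_2\le l<\tau}\{|q(y_l)|,|q(z_l)|\}. \tag{16}$$

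Let $\mathcal V$ be spanned by the maps $\phi_qJv$, $v\in\mathbb C^d$. It is determined before step $\tau$.

*Step 2: counting the remaining parameters.* Define $\tilde f$ like $f$, but compute steps $\tau,\dots,j$ from $x_\tau$ by the polynomial recursion (5). It depends on $F$ only through $B$. Its parameters are $\alpha_\tau,\dots,\alpha_j$ and at most $8R$ coefficients. By (14), their number is $\kappa\le d-r+1+8R$.

By (12), the errors in (6) are amplified by at most $\varepsilon_{j-n}^{-O(d)}$. Since $\tau\ge j-n+b$, we get $\|\tilde f-f\|\le\varepsilon_\tau^{1/4}$. Put

$$\mu=e^{\sqrt{t_\tau}}\big(\|f\|+\varepsilon_\tau^{1/4}\big).$$

Apply Lemma 3 at step $\tau$, once for each possible support of the $a_l$. It gives a space $E$ of row vectors, of dimension at least $d-\kappa>s$, on which

$$\|\lambda D_{\mathcal V}\tilde f\|\le C\mu\|\lambda\|. \tag{17}$$

*Step 3: a relation with many terms.* Denote the three tensors (15) of step $l$ by $T_{l1},T_{l2},T_{l3}$, now for $\tau\le l\le j$. By (10),

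$$D\tilde f(\phi_qJv)=\sum_{l,i}q(T_{li})M_{li}v+O(\varepsilon_\tau^{1/4}\|A\|\|v\|).$$

Here $M_{li}$ is the response of $\tilde f$ to the input $h_i$ at step $l$, and $\|M_{li}\|\le e^{O(t)}$.

Let $j'-R+2\le l\le j'+1$. Steps $l,\dots,j$ number at most $L$, and $\|a_j\|=1$. Lemma 5, with all later inputs zero, gives $\sigma_{d-s}(M_{l1})\ge c$.

Since $\dim E>s$, each of these $R$ bilinear forms $\lambda M_{l1}v$ has norm at least $c$ on $E\times\mathbb C^d$. By averaging, there are unit vectors $\lambda\in E$ and $v$ for which all of them have modulus at least a smaller constant $c$.

Put $T_*=\sum_{l,i}(\lambda M_{li}v)T_{li}$. By (17), $|q(T_*)|$ is at most $C\mu$ times the right side of (16), for every $A$. The Hahn–Banach theorem now gives scalars $b_l,b_l'$ of size $e^{O(t)}$ such that

$$\Big\|\Phi\Big(T_*-\sum_{k_2\le l<\tau}(b_l\,y_l\cdot y_l+b_l'\,z_l\cdot z_l)\Big)\Phi^{\mathsf T}\Big\|\le\mu\,\varepsilon_{k_2}^{-O(d)}.$$

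The tensor in parentheses has the form $\sum V_lc_lV_l^{\mathsf T}$. For the $R$ indices above, the last diagonal entry of $c_{l-1}$ is $\lambda M_{l1}v/\gamma_{l-1}^2$, whose modulus is at least $c$.

After a constant rescaling, Lemma 7 shows that $\mu$ is $k_2$-large. The factor $e^{\sqrt{t_\tau}}$ is eventually below $1/\varepsilon_{k_2}$, and $\varepsilon_\tau^{1/4}$ is negligible. This proves the claim.

*Step 4: arbitrary coefficients.* Write $S=\{l_1<l_2<\cdots\}$, and let $\zeta_i=\varepsilon_{l_i-n-2b}$. This is $\varepsilon_{k_3}$ with $l_i$ in place of $j$. Given coefficients $a_l$, choose $i$ to maximize

$$\|a_{l_i}\|/(\zeta_1\cdots\zeta_{i-1}).$$

Later coefficients then have norm at most $\zeta_i\|a_{l_i}\|$. Earlier ones have norm at most $\zeta_i^{-2R}\|a_{l_i}\|$.

By the claim at $l_i$, the sum up to $l_i$ is much larger than $\zeta_i\|a_{l_i}\|$, so it dominates the later terms. The whole sum therefore has norm at least

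$$\zeta_i\|a_{l_i}\|\ge\varepsilon_{k_3}^{2R+1}\max_l\|a_l\|.\qquad\square$$

**Completion of the proof.** Let $c_l$, $j-n-1\le l\le j$, be symmetric with $\max\|c_l\|=1$. Put $\nu=\varepsilon_{k_3}^d$.

Suppose first that $\|c_l\|\ge\nu$ for at least $R$ indices $l\le j'$. Lemma 7, with $\Phi=I$ and the matrices $c_l/\nu$, shows that $\|\sum V_lc_lV_l^{\mathsf T}\|$ is $k_3$-large.

Otherwise $\|c_l\|\ge\nu$ for at most $R+5b\le2R$ indices. By Lemma 8, the sum over these has norm at least $c\,\varepsilon_{k_3}^{4R+2}$. The other terms contribute $O(\nu)$, which is negligible. Again the norm is $k_3$-large.

In both cases the norm exceeds $\varepsilon_{k_4}\ge\varepsilon_{j-n-1}$. This proves $(H_{n+1})$.

Each induction step starts from the exponent one in $(H_n)$, so the absolute constants do not accumulate. There are finitely many steps. By Lemma 6 and (13), $(H_n)$ holds for some $n\ge3d/2-2d^{5/6}$.

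Now (12) gives $t_{j+1}\le6t_j+\frac12t_{j-n}$. By (4), $t_{k+1}\ge6t_k-C$, and so $t_{j-n}\le(6^{-n}+o(1))t_j$. Hence $t_{j+1}\le(6+6^{-n})t_j$ for all large $j$. □

## 3. Examples

**Example 1.** For $d=2$, Theorem 1 gives R-order at least $217^{1/3}\approx6.0092$. For $d=3$ it gives at least $7777^{1/5}\approx6.00015$. For $d=10$ the guaranteed gain is about $8.5\cdot10^{-13}$.

**Example 2.** Genericity is needed for the upper bound. The three-dimensional test system of [2] has $J=I$. For any system with this property, the constants $\alpha=-1$, $\beta=0$ give $w=O(\|y\|^2)$. By (4), the order is then at least eight, in every dimension.

**Example 3.** Genericity is also needed for Theorem 1. In $\mathbb C^2$, let $J$ be rotation through a right angle. Put $q(x)=x_1^2+x_2^2$ and $F(x)=J(x+q(x)e_1)$. Then $\Psi_\alpha(u)=2q(u)^3e_1$ for every $\alpha$. If $q(u)\ne0$ and $\varepsilon$ is small, every $K$-admissible sequence started at $\varepsilon u$ has order exactly six.

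## 4. Conclusions

For generic holomorphic systems, complex scalar parameters raise the order of method (2) above six in every finite dimension, without additional evaluations. With admissible parameters, the best gain that can be guaranteed near a given system is $6^{-3d/2+O(d^{5/6})}$. Thus no such rule can match, in high dimension, the fixed gain available from a matrix parameter.

Our results do not give the exact optimum in small dimensions. The upper bound does not cover unbounded parameters, a $\beta_k$ that is not dominated by $\alpha_k$, or other divided differences.
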